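\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,microtype}
\usepackage[a4paper]{geometry}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\title{\textbf{A Blackwell Theorem for Biased Agents\\ and the Identification of Persuasion Costs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when one informed but biased agent serves a principal at least as well as another from every menu of acts. With finitely many states, expected utility and at least three prizes, we characterize this order for arbitrary joint distributions of beliefs and tastes. If the worse agent is never exactly opposed to the principal, the better agent must be Blackwell more informed, and her biased types must be matched with weakly more biased types of the other who hold the same beliefs. With unbounded outcomes, the order describes exactly what menu preferences reveal about the cost of shaping an agent. We then study the sequential persuasion model of \citet{HOT25}, assuming unbounded outcomes and that exact opposition can be avoided at negligible cost. The elicited information cost equals the true convex cost minimized over more informative signals with a total variation penalty, whose price is the cost of fully aligning the agent. Under the same assumptions and upper semicontinuity, we axiomatize that model without its Exposure axiom.
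\end{abstract}

\section{Introduction}

A principal who delegates a choice cares both about what his agent knows and about what she wants. In the Bayesian persuasion model of \citet{KG11} and \citet{GK14}, he can influence the former. \citet{HOT25}, henceforth HOT, let him influence both: he buys a signal and, after seeing it, pays to reduce the agent's bias. They axiomatize this sequential model through the principal's preferences over menus, and they construct the smallest information cost consistent with these preferences. They leave open whether the cost is unique, and their result does not say how it is related to the cost the principal actually pays.

In this paper, we determine that relation. The first step is to compare agents. Menu choice cannot reveal the cost of one agent if a cheaper agent does at least as well from every menu. When there is no bias, this comparison is the order of \citet{Bl53}. When there is no information, it is the alignment order of \citet{DL12}. We solve the problem with both present, allowing any correlation between beliefs and tastes (Theorem \ref{black}). Suppose that the worse agent's taste is never the exact opposite of the principal's. Then two conditions are necessary and sufficient. The better agent is Blackwell more informed, and her biased types can be matched with types of the worse agent who have the \emph{same} belief and a weakly greater bias in the same direction. Thus extra information is safe only in the hands of perfectly aligned types. The theorem also covers exactly opposed types, and it holds in HOT's environment of lotteries.

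Our results on costs use unbounded outcomes, as in \citet{dDMO17}. An arbitrary joint cost of beliefs and tastes is then identified exactly up to its monotone envelope in our order (Theorem \ref{joint}). For the sequential model, suppose also that exact opposition can be avoided at negligible cost. Let $c_\cP$ be the true convex information cost, and let $\kappa\in[0,\infty]$ be the cost of making the agent fully aligned. We show in Theorem \ref{ident} that HOT's elicitation formula returns
\[
c^*_\cP(\tau)=\min\big\{c_\cP(\sigma)+\kappa\,\TV(\sigma,\tau):\ \sigma\text{ is Blackwell more informative than }\tau\big\},
\]
where $\TV$ is the total variation distance between distributions of posteriors. The technology for managing bias is infinite-dimensional, but it enters only through the number $\kappa$. If alignment is free, we obtain the familiar Blackwell envelope. If it is impossible, the information cost is identified completely, with no monotonicity assumption. In particular, the elicited cost need not be Blackwell monotone, contrary to one assertion in HOT's Theorem 5 (see section 5.1).

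The same analysis simplifies the foundations of the model. HOT obtain the sequential structure from an Exposure axiom, which postulates for each menu a signal that behaves like an optimal one. Under the two assumptions above and upper semicontinuity, we derive such signals. A principal with an arbitrary joint cost behaves sequentially if and only if he satisfies HOT's Information Dominance axiom (Theorem \ref{rep}). All these results rest on a description of the payoff profiles that menus can generate across the agent's types (Theorem \ref{impl}).

Several ideas come from earlier work. Our coordinates on tastes, and the averaging of Strotz payoffs along them, are from \citet{DL12}. The alignment order is also used by \citet{MO18} and \citet{AILS19}. Our menus combine a proper scoring rule \citep{Sa71} with the transfers of \citet{My81}. The duality arguments follow \citet{MMR06a}, \citet{dDMO17}, \citet{MO18} and HOT. Theorem \ref{rep}(ii) resembles the decomposition of dynamically consistent variational preferences in \citet{MMR06b}. The difficulty here is that the menus induced at different posteriors cannot be varied separately, and Proposition \ref{counter} shows that the conclusion can fail as a result.

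Other related studies vary the primitives. \citet{Ja21} takes a sender's rankings of experiments, for a receiver with one fixed taste, and relates them to the disagreement between the two. \citet{Ja24} and \citet{Me25} study what the receiver's choices reveal, and \citet{dOM25} characterize smooth posterior-separable costs without bias. \citet{FQT25} and \citet{YY26} extend Blackwell's comparison in other directions, including miscalibrated predictors and non-Bayesian updating. \citet{Oz26} solves a binary version of the sequential model.

Section 2 sets out the framework and section 3 the axioms. Section 4 states the theorems. Section 5 discusses fixed bias, the role of exact opposition, and timing, and section 6 concludes. The proofs are in the Appendix.

\section{Framework and model}

\subsection*{Environment}

Let $S$ be a finite set of states and $\cP=\Delta(S)\subset\R^S$ the set of beliefs. Outcomes are points of $\R^d$, where $d\ge2$. They can be read as expected attribute vectors of lotteries. An act is a map $f:S\to\R^d$, and we identify outcomes with constant acts. A menu is a non-empty compact set of acts, and menus carry the Hausdorff topology. Write $f^p=\sum_sp(s)f(s)$, $A^p=\{f^p:f\in A\}$ and $A\alpha B=\alpha A+(1-\alpha)B$. A menu is constant if all its acts are. Tastes belong to the unit sphere $\cV\subset\R^d$, and taste $v$ values outcome $a$ at $v\cdot a$. The principal's taste is $u\in\cV$.

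HOT use lotteries over $d+1$ prizes. After the uniform lottery is subtracted, these form a simplex in $\R^d$ with $0$ in its interior, and their set of tastes is our $\cV$. We call menus with outcomes in this simplex \emph{lottery menus}. Every menu is a positive multiple of a lottery menu.

A \emph{type} is a pair $(p,v)\in T=\cP\times\cV$, where $p$ is the posterior given everything the agent knows. As in HOT, ties are broken in the principal's favor, so his payoff from menu $A$ is
\[
\phi_A(p,v)=\max\Big\{u\cdot a:\ a\in\arg\max_{b\in A^p}v\cdot b\Big\}.
\]
This function is bounded and upper semicontinuous, and $\phi_{\alpha A+\beta B}=\alpha\phi_A+\beta\phi_B$ for $\alpha,\beta\ge0$. An \emph{agent} is a distribution $\pi\in\Delta(T)$, with marginals $\pi_\cP$ and $\pi_\cV$. We say that $\pi'$ \emph{outperforms} $\pi$, written $\pi'\trianglerighteq\pi$, if
\[
\int\phi_A\,d\pi'\ge\int\phi_A\,d\pi\quad\text{for every menu }A.
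\]
By homogeneity, lottery menus define the same order.

\paragraph*{Alignment:}
A type is \emph{aligned} if $v=u$ and \emph{biased} otherwise. It is an \emph{antagonist} if $v=-u$, and \emph{intermediate} if $v\ne\pm u$. Let $W$ be the set of unit vectors orthogonal to $u$. An intermediate taste is a positive multiple of $w+tu$ for a unique $(w,t)\in W\times\R$. Here $w$ is the direction of the bias, and a higher $t$ means less of it. We identify the set $T^\circ$ of intermediate types with $\cP\times W\times\R$.

Write $v'\ge_uv$ if $v'=u$, or $v=-u$, or the two tastes have the same $w$ and $t'\ge t$. The set
\[
R=\big\{((p,v),(p,v')):p\in\cP,\ v'\ge_uv\big\}\subset T\times T
\]
is closed. For finite measures $\rho,\rho'$ on $T$, we say that $\rho'$ \emph{debiases} $\rho$ if some measure on $R$ has first marginal $\rho$ and second marginal $\rho'$. Debiasing leaves beliefs unchanged.

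\paragraph*{Information:}
For finite measures on $\cP\cup(-\cP)$, write $\mu'\succeq_B\mu$ if $\int h\,d\mu'\ge\int h\,d\mu$ for every sublinear $h:\R^S\to\R$. Every continuous convex function on $\cP$ is a uniform limit of maxima of finitely many linear functions. So for measures on $\cP$ this is the Blackwell order. We write $\check\mu$ for the image of $\mu$ under $p\mapsto-p$, and $\TV(\sigma,\tau)=\sup_E|\sigma(E)-\tau(E)|$.

\subsection*{Delegation and persuasion}

Given a prior $p_0\in\cP$, let $\Delta_0(\cP)$ and $\Delta_0(T)$ be the sets of distributions with mean belief $p_0$. Spaces of distributions carry the weak* topology. A \emph{cost function} is a convex, lower semicontinuous function with values in $[0,\infty]$ and minimum $0$.\footnote{Convexity is the usual normalization. Passing to the closed convex hull of a lower semicontinuous cost leaves the maxima below unchanged for continuous integrands, and hence for menus by Lemmas \ref{mono} and \ref{smooth}.} Both of the following models of a relation $\succsim$ on menus are due to HOT.

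\paragraph*{Costly delegation:}
The principal chooses an agent, subject to a cost function $c$. The relation is represented by
\begin{equation}\label{del}
U(A)=\max_{\pi\in\Delta_0(T)}\Big[\int\phi_A\,d\pi-c(\pi)\Big].
\end{equation}

\paragraph*{Sequential persuasion:}
The principal first chooses a signal and then manages the bias, subject to cost functions $c_\cP$ and $c_\cV$. The relation is represented by
\begin{align}
U(A)&=\max_{\tau\in\Delta_0(\cP)}\Big[\int V_A\,d\tau-c_\cP(\tau)\Big],\label{seq}\\
V_A(p)&=\max_{\lambda\in\Delta(\cV)}\Big[\int\phi_A(p,v)\,\lambda(dv)-c_\cV(\lambda)\Big].\notag
\end{align}

In both models $U(\{f\})=u\cdot f^{p_0}$. The preference therefore determines $u$ and $p_0$, and it determines $U$ through $A\sim\{U(A)u\}$. In the sequential model it also determines $V_A(p)=U(A^p)$.

\section{Axioms}

\subparagraph*{Standard axioms:}
We start with HOT's Axioms 1, 2, 3 and 7.
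\begin{itemize}
\item \textbf{Axiom 1.} The relation $\succsim$ is complete and transitive, and not all menus are indifferent.
\item \textbf{Axiom 2.} For all menus $A,B,C$, both $\{\alpha:A\alpha B\succsim C\}$ and $\{\alpha:C\succsim A\alpha B\}$ are closed subsets of $[0,1]$.
\item \textbf{Axiom 3.} For $\alpha\in(0,1)$, the ranking of $A\alpha\{f\}$ and $B\alpha\{f\}$ does not depend on the act $f$.
\item \textbf{Axiom 4.} Whenever $A\sim\{f\}$, $B\sim\{f'\}$ and $\alpha\in(0,1)$, we have $\{f\}\alpha\{f'\}\succsim A\alpha B$.
\end{itemize}

\subparagraph*{Dominance and semicontinuity:}
Say that $A$ \emph{dominates} $B$ if, for each type $(p,v)$ and each $v$-best outcome $b\in B^p$, some $v$-best outcome $a\in A^p$ satisfies $\{a\}\succsim\{b\}$.
\begin{itemize}
\item \textbf{Axiom 5.} [Dominance] If $A$ dominates $B$, then $A\succsim B$.
\item \textbf{Axiom 6.} [Upper Semicontinuity] If $A_n\to A$ and $A_n\succsim B$ for all $n$, then $A\succsim B$.
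\item \textbf{Axiom 7.} [Information Dominance] If $A^p\succsim B^p$ for every $p\in\cP$, then $A\succsim B$.
\end{itemize}
Axiom 5 takes the place of HOT's Axioms 4 and $5'$. We state it through the agent's choices, whereas they use set inclusions. Axiom 6 is not on their list, but both models imply it. It makes the representing distributions countably additive. Axiom 7 is their Axiom 6.

\subparagraph*{Neutralization:}
The last condition says that a bad option can be made almost harmless by surrounding it with suitable alternatives.
\begin{itemize}
\item \textbf{Axiom 8.} [Neutralization] For outcomes with $\{a\}\succ\{b\}\succ\{b'\}$, there is a constant menu $K$ that contains $b'$, contains nothing strictly better than $a$, and satisfies $K\succsim\{b\}$.
\end{itemize}
This axiom concerns constant menus only. In the sequential model it is equivalent, by Lemma \ref{neutral}, to
\begin{equation}\label{reg}
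\inf_{\lambda\in\Delta(\cV)}\big[\lambda(\{-u\})+c_\cV(\lambda)\big]=0 .
\end{equation}
It holds, for instance, if the unmanaged agent is an exact antagonist with probability zero. Her taste may still have full support.

\section{Analysis}

\paragraph{What menus can implement:}
For a non-empty compact set $Q\subset\R^S$ of utility acts, let
\[
\psi_Q(p)=\max_{x\in Q}p\cdot x,\qquad\chi_Q(p)=\min_{x\in Q}p\cdot x .
\]
Let $\cC$ be the convex cone of continuous functions $g:T\to\R$ such that
\begin{itemize}
\item[(C1)] $g(p,v')\ge g(p,v)$ whenever $v'\ge_uv$;
\item[(C2)] $g(\cdot,u)=\psi_Q$ and $g(\cdot,-u)=\chi_Q$ for some such $Q$.
\end{itemize}

\begin{thm}\label{impl}
Every $\phi_A$ is the pointwise limit of a decreasing sequence in $\cC$. Conversely, for every $g\in\cC$ there are finite menus $A_n$ such that $\phi_{A_n}\to g$ uniformly on $T$.
\end{thm}

Thus the principal's payoff is subject to no curvature restriction in the belief, except at the two tastes $\pm u$. The reason is that he is indifferent to payments orthogonal to $u$. Large bets in these directions make all intermediate types reveal $p$ and $w$ at once, and only a one-dimensional screening problem in $t$ remains.

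\paragraph{Comparison of agents:}
For a measure $\eta$ on $T$, let $\eta_+$, $\eta_\circ$ and $\eta_-$ be the belief marginals of its aligned, intermediate and antagonist parts.

\begin{thm}\label{black}
Let $\pi,\pi'\in\Delta(T)$.
\begin{enumerate}
\item[(i)] Suppose that $\pi$ gives antagonists probability zero. Then $\pi'\trianglerighteq\pi$ if and only if $\pi'_\cP\succeq_B\pi_\cP$ and the restriction of $\pi'$ to biased types debiases some measure $\rho\le\pi$.
\item[(ii)] In general, $\pi'\trianglerighteq\pi$ if and only if there are decompositions $\pi=\rho+\eta$ and $\pi'=\rho'+\eta'$ into non-negative measures such that $\rho'$ debiases $\rho$ and
\begin{equation}\label{signed}
\eta'_++\check\eta_-\ \succeq_B\ \eta_++\eta_\circ+\check\eta'_\circ+\check\eta'_- .
\end{equation}
\end{enumerate}
\end{thm}

Condition \eqref{signed} is Blackwell's comparison with an antagonist's belief counted negatively. It says that $\eta'$ still beats $\eta$ when the intermediate types of $\eta'$ are treated as antagonists and those of $\eta$ as aligned. The proof shows that one may take $(\rho,\rho')$ from a maximum matching of the intermediate types.

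To illustrate (i), fix an intermediate taste $v$. Consider an agent with signal $\tau$ whose taste is, independently, $v$ with probability $\alpha$ and $u$ otherwise. Then $(\tau',\alpha')$ outperforms $(\tau,\alpha)$ exactly when
\[
\tau'\succeq_B\tau\quad\text{and}\quad\alpha'\tau'\le\alpha\tau\ \text{ as measures}.
\]
Antagonists allow further comparisons. Take two equally likely states and a fully informed agent who is aligned in the first state and an antagonist in the second. An uninformed aligned agent outperforms her, because $\max_Qx_1+\min_Qx_2\le\max_Q(x_1+x_2)$.

\paragraph{Representation:}
The remaining theorems use preferences over all menus, and hence unbounded outcomes.

\begin{thm}\label{rep}
(i) A relation $\succsim$ is a costly delegation preference if and only if it satisfies Axioms 1--6.

(ii) Every sequential persuasion preference satisfies Axioms 1--7. Conversely, under Axiom 8, a relation that satisfies Axioms 1--7 is a sequential persuasion preference.
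\end{thm}

Part (i) is the counterpart of HOT's Theorem 7 in our environment. The new statement is the converse in (ii), which uses no form of Exposure. Information Dominance makes $U(A)$ a function of the posterior values $p\mapsto U(A^p)$, and the task is to prove that this function is convex. Mixing menus does not settle this, because it does not mix posterior values when bias is managed. Theorem \ref{impl} lets us instead perturb the principal's payoff by any smooth function of the posterior, leaving his incentives to manage bias unchanged.

\paragraph{Elicitation of costs:}
Following HOT, define the elicited costs on $\Delta_0(T)$ and $\Delta_0(\cP)$ by
\[
c^*(\pi)=\sup_A\Big[\int\phi_A\,d\pi-U(A)\Big],\qquad
c^*_\cP(\tau)=\sup_A\Big[\int U(A^p)\,\tau(dp)-U(A)\Big].
\]

\begin{thm}\label{joint}
Let $\succsim$ be a costly delegation preference represented by $(u,p_0,c)$. Then
\[
c^*(\pi)=\min\{c(\pi'):\pi'\trianglerighteq\pi\}.
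\]
Another cost function represents $\succsim$ if and only if it has this same envelope. Moreover, $c^*$ is the only representing cost function that is increasing in $\trianglerighteq$.
\end{thm}

For the sequential model there is an explicit formula. We use the convention $\infty\cdot0=0$.

\begin{thm}\label{ident}
Let $\succsim$ be a sequential persuasion preference represented by $(u,p_0,c_\cP,c_\cV)$, and suppose that Axiom 8 holds. The cost of full alignment $\kappa=c_\cV(\delta_u)$ is revealed by constant menus:
\begin{equation}\label{kappa}
\kappa=\sup_{K\text{ constant}}\Big[\max_{a\in K}u\cdot a-U(K)\Big].
\end{equation}
The elicited information cost is
\begin{equation}\label{formula}
c^*_\cP(\tau)=\min_{\sigma\succeq_B\tau}\big[c_\cP(\sigma)+\kappa\,\TV(\sigma,\tau)\big].
\end{equation}
Another information cost function represents $\succsim$, together with $(u,p_0,c_\cV)$, if and only if it gives the same right-hand side in \eqref{formula} for all $\tau$.
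\end{thm}

One inequality in \eqref{formula} has a direct explanation. A principal who produces $\sigma$ can secure the value of a coarser signal $\tau$. On the part of the distribution of posteriors that the two signals share, he acts as he would under $\tau$. On the rest, which has probability $\TV(\sigma,\tau)$, he aligns the agent, so the extra information does no harm. The theorem shows that this strategy is the only obstacle to identification.

\begin{corr}\label{unique}
Under the assumptions of Theorem \ref{ident}, $c^*_\cP$ is the only representing information cost function that satisfies
\begin{equation}\label{kmono}
c_\cP(\tau)\le c_\cP(\sigma)+\kappa\,\TV(\sigma,\tau)\quad\text{whenever }\sigma\succeq_B\tau .
\end{equation}
In particular, $c_\cP^*$ is the true cost if $\kappa=\infty$ or if the true cost is Blackwell monotone.
\end{corr}

The case $\kappa=0$ corresponds to the uniqueness theorem of \citet{dDMO17}.

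\section{Discussion}

\subsection{Fixed bias and lottery menus}

In HOT's first three models the bias cannot be managed, so $c_\cV$ is finite at a single distribution $\lambda$. In the first two, the principal also chooses freely from a non-empty closed convex set $\Gamma\subset\Delta_0(\cP)$, so $c_\cP$ is $0$ on $\Gamma$ and $\infty$ elsewhere. Here Axiom 8 is not needed.

\begin{prop}\label{fixed}
Suppose that the distribution of tastes is fixed at $\lambda\notin\{\delta_u,\delta_{-u}\}$. Then $c_\cP^*=c_\cP$. If the principal chooses freely from $\Gamma$, lottery menus suffice to identify it:
\[
\Gamma=\Big\{\tau\in\Delta_0(\cP):\int U(A^p)\,\tau(dp)\le U(A)\text{ for all lottery menus }A\Big\}.
\]
\end{prop}

For example, let the prior be non-degenerate and let $\Gamma$ consist of the mixtures of no information and full revelation. With an aligned agent, this principal cannot be distinguished from the unconstrained sender of \citet{KG11}. With $\lambda$ as in the proposition, he can. The cost elicited from lottery menus is then zero at full revelation and positive outside $\Gamma$, so it is not Blackwell monotone. The monotonicity assertion in HOT's Theorem 5 therefore fails in their own environment. Its proof treats $p\mapsto U(A^p)$ as convex, which need not hold when the agent is biased.

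We do not claim Theorems \ref{rep}--\ref{ident} for preferences observed on lottery menus alone. The cost elicited from those menus is a lower bound for $c_\cP^*$. It increases to $c_\cP^*$ as the simplex of outcomes is dilated, since every menu lies in some dilation.

\subsection{Entrenched antagonists}

Axiom 8 cannot be dropped from Theorem \ref{ident}. If the taste is fixed at $-u$, then $\kappa=\infty$. Yet every $V_A$ is concave, so $\Gamma=\{\delta_{p_0}\}$ and $\Gamma=\Delta_0(\cP)$ give the same preference. Nor can the axiom be dropped from Theorem \ref{rep}.

\begin{prop}\label{counter}
With two states, there is a relation that satisfies Axioms 1--7 and is not a sequential persuasion preference.
\end{prop}

In the example, the agent is an antagonist unless the principal pays to align her fully. Bets orthogonal to $u$ then have no effect.

\subsection{Timing}

\citet{Oz26} contrasts the sequential model with one in which bias is managed before the signal is realized. The latter is a costly delegation model: assign cost $c_\cP(\tau)+c_\cV(\lambda)$ to the product $\tau\times\lambda$, assign infinite cost to other agents, and take the closed convex hull. Theorem \ref{joint} describes what is identified under this timing. Under Axiom 8, Theorem \ref{rep} shows that the resulting behavior differs from that of every sequential principal exactly when some pair of menus violates Information Dominance.

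\section{Conclusion}

We have characterized when one informed and biased agent outperforms another on all menus. With unbounded outcomes, this order determines what menu choice reveals about the cost of delegation. If antagonism is not entrenched, the only limit to identifying a sequential persuader's convex information cost is his ability to buy the agent's full alignment. Conflict of interest therefore helps the analyst: the more it costs to remove, the more menu choice reveals about the signals available to the principal.

\appendix
\section{Appendix}

\subsection{Preliminaries}

The first two lemmas are standard.

\begin{lemma}\label{mono}
If upper semicontinuous functions $F_n$ from a compact space to $[-\infty,\infty)$ decrease pointwise to $F$, then $\max F_n\downarrow\max F$.
\end{lemma}

\begin{proof}
For real $\beta\le\lim_n\max F_n$, the compact sets $\{F_n\ge\beta\}$ are nested and non-empty. At a common point, $F\ge\beta$.
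\end{proof}

Let $\Omega$ be $T$ or $\cP$. Consider a set of bounded functions on $\Omega$ that contains $0$ and is closed under adding the functions $p\cdot x$, $x\in\R^S$, which include the constants. Call a real functional $I$ on such a set \emph{admissible} if it is monotone, $I(0)=0$, and $I(g+p\cdot x)=I(g)+p_0\cdot x$. Then $I(g)-I(g')\le\sup(g-g')$. So $I$ extends continuously to the uniform closure of its domain, and the extension preserves admissibility and convexity.

\begin{lemma}\label{dual}
Let $\cG\subset C(\Omega)$ be convex, contain $0$, and be closed under adding the functions $p\cdot x$.

(a) If $I$ is convex and admissible on $\cG$, there is a cost function $c$ such that
\begin{equation}\label{var}
I(g)=\max_{\pi\in\Delta_0(\Omega)}\Big[\int g\,d\pi-c(\pi)\Big]\quad\text{for all }g\in\cG .
\end{equation}

(b) If \eqref{var} holds for a cost function $c$, then for each $\pi\in\Delta_0(\Omega)$,
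\[
\sup_{g\in\cG}\Big[\int g\,d\pi-I(g)\Big]=\min_{\pi'\in\Delta_0(\Omega)}\Big[c(\pi')+\sup_{g\in\cG}\int g\,d(\pi-\pi')\Big].
\]
\end{lemma}

\begin{proof}
(a) The formula $\hat I(g)=\inf\{I(g'):g'\in\cG,\ g'\ge g\}$ defines a finite, convex and admissible extension of $I$ to $C(\Omega)$. It is continuous, so it has a subgradient at every point. By admissibility and the Riesz theorem, each subgradient lies in $\Delta_0(\Omega)$. Put $c(\pi)=\sup_{g\in\cG}[\int g\,d\pi-I(g)]$. This function is convex, lower semicontinuous and non-negative, and $I(g)\ge\int g\,d\pi-c(\pi)$. Equality holds when $\pi$ is a subgradient at $g$. Taking $g=0$ gives $\min c=0$.

(b) The left side is $\sup_g\min_{\pi'}[c(\pi')+\int g\,d(\pi-\pi')]$, which is at most the right side. Since $\Delta_0(\Omega)$ is compact and metrizable, $c$ is a supremum of countably many continuous affine functions. It is thus an increasing limit of continuous convex functions $c_n$. Replacing $c$ by $c_n$ weakly lowers the left side, and makes the two sides equal by the minimax theorem of \citet{Si58}. Now let $n\to\infty$ and apply Lemma \ref{mono} to the negative of the bracket on the right.
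\end{proof}

\begin{lemma}\label{smooth}
For each menu $A$ and $\eps>0$ there are $g_{A,\eps}\in\cC$ and a menu $A_\eps$ such that:
\begin{enumerate}
\item[(a)] $g_{A,\eps}\downarrow\phi_A$ pointwise and $A_\eps\to A$ as $\eps\downarrow0$;
\item[(b)] $g_{A,\eps}\le\phi_{A_\eps}$;
\item[(c)] for fixed $\eps$, the map $A\mapsto g_{A,\eps}$ is continuous in the supremum norm.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q=\{(u\cdot f(s))_{s\in S}:f\in A\}$, and let $L$ bound $|f(s)|$ on $A$. Then $\chi_Q\le\phi_A\le\psi_Q$, with $\phi_A(\cdot,u)=\psi_Q$ and $\phi_A(\cdot,-u)=\chi_Q$. The function
\[
G_A(p,w,t)=\max_{f\in A}\,(w+tu)\cdot f^p
\]
is continuous, and it is convex in $t$ with right derivative $\phi_A(p,w,t)$. So $\phi_A$ is nondecreasing and right-continuous in $t$. Comparing the agent's choice with a $u$-best and a $u$-worst act gives, for $t>0$,
\begin{equation}\label{tail}
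\psi_Q(p)-\phi_A(p,w,t)\le2L/t,\qquad\phi_A(p,w,-t)-\chi_Q(p)\le2L/t .
\end{equation}
Set $g_{A,\eps}=\phi_A$ at $v=\pm u$, and on $T^\circ$ set
\[
g_{A,\eps}(p,w,t)=\frac{G_A(p,w,t+\eps)-G_A(p,w,t)}{\eps}=\frac1\eps\int_t^{t+\eps}\phi_A(p,w,r)\,dr .
\]
This function is continuous on $T^\circ$, and by \eqref{tail} on all of $T$. It satisfies (C1) and (C2), and it decreases to $\phi_A$. For (c), the first expression gives uniform convergence on bounded ranges of $t$. The remaining types are covered by \eqref{tail} and the continuous dependence of $\psi_Q$ and $\chi_Q$ on $A$.

Let $A_\eps$ consist of the acts $s\mapsto f(s)+\eps\,(u\cdot f(s)+L+1)\,w'$, for $f\in A$ and $w'\in W$. Then $A_\eps\to A$, and $A_\eps$ has the same set $Q$. An intermediate type chooses $w'=w$, so $G_{A_\eps}(p,w,t)=G_A(p,w,t+\eps)+\eps(L+1)$. Hence $\phi_{A_\eps}(p,w,t)=\phi_A(p,w,t+\eps)\ge g_{A,\eps}(p,w,t)$.
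\end{proof}

A \emph{ramp} is a continuous function $k:T\to[0,1]$ that satisfies (C1), with $k(\cdot,u)=1$ and $k(\cdot,-u)=0$. For every ramp $k$ and every $Q$, we have $\chi_Q+(\psi_Q-\chi_Q)k\in\cC$. Examples of ramps are $k_\beta(p,v)=((1+u\cdot v)/2)^\beta$ for $\beta>0$.

\subsection{Posterior values under bias management}

Fix a cost function $c_\cV$ and let $\kappa=c_\cV(\delta_u)$. For bounded upper semicontinuous $g$ on $T$, define
\[
Jg(p)=\max_{\lambda\in\Delta(\cV)}\Big[\int g(p,v)\,\lambda(dv)-c_\cV(\lambda)\Big].
\]
The operator $J$ is monotone, convex and $1$-Lipschitz in the supremum norm. It maps continuous functions to continuous functions, and $J(g+\zeta)=Jg+\zeta$ when $\zeta$ depends only on $p$. By Lemma \ref{mono}, $Jg_{A,\eps}\downarrow J\phi_A$. In particular $J\phi_A$ is upper semicontinuous, so the maximum in \eqref{seq} is attained.

\begin{lemma}\label{neutral}
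If $U(K)=J\phi_K$ represents $\succsim$ on constant menus, then Axiom 8 is equivalent to \eqref{reg}.
\end{lemma}

\begin{proof}
Apply Axiom 8 with $a=0$, $b=-\eps u$ and $b'=-u$, where $0<\eps<1$. The resulting menu has $\phi_K\le0$ and $\phi_K(\cdot,-u)\le-1$. Therefore $-\eps\le U(K)\le-\inf_\lambda[\lambda(\{-u\})+c_\cV(\lambda)]$, which gives \eqref{reg}.

Conversely, let $K_n=\{b'\}\cup\{a+nw:w\in W\}$. Every taste other than $-u$ gives the principal $u\cdot a$ once $n$ is large. By bounded convergence,
\[
\liminf_nU(K_n)\ge u\cdot a-\lambda(\{-u\})\,u\cdot(a-b')-c_\cV(\lambda)
\]
for each $\lambda$. Under \eqref{reg}, the right side exceeds $u\cdot b$ for some $\lambda$.
\end{proof}

Define
\[
\cD=\{\psi-e:\ \psi,e\in C(\cP),\ \psi\text{ convex},\ 0\le e\le\kappa\}.
\]
Call a function on $\cP$ smooth if it is the restriction of a $C^\infty$ function on $\R^S$. Let $\cD^\circ\subset\cD$ be obtained by requiring that $\psi$ and $e$ be smooth, that $\psi$ have positive definite Hessian on $\cP$, and that $0<e<\kappa$. When $\kappa=0$, we require $e=0$ instead.

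Both sets are convex, and $\cD^\circ$ is uniformly dense in $\cD$. To see the latter, approximate $\psi$ by a maximum of finitely many linear functions, mollify it, and add a small multiple of $|p|^2$. If $\kappa>0$, move $e$ slightly into $(0,\kappa)$ and approximate it by a polynomial.

We use the following observation several times. Let $\psi$ be smooth and convex, let $\chi$ be smooth and concave, and suppose that on $\cP$ each tangent plane of $\psi$ lies above each tangent plane of $\chi$. Every affine function on $\cP$ has the form $p\cdot x$, so these tangent planes form a compact set $Q\subset\R^S$, and
\begin{equation}\label{tangent}
\psi=\psi_Q,\qquad\chi=\chi_Q .
\end{equation}

\begin{lemma}\label{range}
We have $J\cC\subset\cD$. If \eqref{reg} holds and $\psi-e\in\cD^\circ$, with $\psi$ and $e$ as in the definition of $\cD^\circ$, then there is $g\in\cC$ such that:
\begin{enumerate}
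\item[(a)] $g(\cdot,u)=\psi$ and $Jg=\psi-e$;
\item[(b)] for every smooth $\zeta$ on $\cP$, $g+r\zeta\in\cC$ whenever $|r|$ is small enough.
\end{enumerate}
\end{lemma}

\begin{proof}
For $g\in\cC$, (C1) gives $Jg\le g(\cdot,u)$, and the choice $\lambda=\delta_u$ gives $Jg\ge g(\cdot,u)-\kappa$. Hence $Jg\in\cD$.

Now fix $\psi$ and $e$. Let $\chi=-\psi-M$ and $\omega=\psi-\chi$. For all large $M$, each tangent plane of $\psi$ exceeds each tangent plane of $\chi$ by at least $1$ on $\cP$. Then \eqref{tangent} applies to the pair $(\psi+r\zeta,\chi+r\zeta)$ for small $|r|$. So $g=\chi+\omega k$ belongs to $\cC$ and satisfies (b), for any ramp $k$. It remains to choose $k$ such that
\[
\psi(p)-Jg(p)=\min_\lambda\Big[\omega(p)\int(1-k(p,v))\,\lambda(dv)+c_\cV(\lambda)\Big]=:\ell(p,k)
\]
equals $e(p)$. If $\kappa=0$, any ramp will do, so let $\kappa>0$.

The integral $\int(1-k_1)\,d\lambda$ vanishes only at $\lambda=\delta_u$. By Lemma \ref{mono},
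\[
\min_\lambda\Big[n\int(1-k_1)\,d\lambda+c_\cV(\lambda)\Big]\uparrow\kappa\quad\text{as }n\to\infty .
\]
We can therefore fix $M$ so large that $\ell(p,k_1)>\max e$ for all $p$. Next, by \eqref{reg}, choose $\lambda$ with $(\max\omega)\lambda(\{-u\})+c_\cV(\lambda)<\min e$. As $\beta\downarrow0$, we have $\int(1-k_\beta)\,d\lambda\to\lambda(\{-u\})$. So for some $\beta$ we have $\ell(p,k_\beta)<\min e$ for all $p$.

The function $(p,\theta)\mapsto\ell(p,(1-\theta)k_1+\theta k_\beta)$ is continuous on $\cP\times[0,1]$ and concave in $\theta$. It is above $e(p)$ at $\theta=0$ and below $e(p)$ at $\theta=1$. Hence it equals $e(p)$ at exactly one point $\theta(p)$. The map $\theta(\cdot)$ has a closed graph and is thus continuous. The ramp $k=(1-\theta(p))k_1+\theta(p)k_\beta$ gives (a).
\end{proof}

\subsection{Proofs of the results in the text}

\paragraph*{Proof of Theorem \ref{impl}:}
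The first claim is Lemma \ref{smooth}(a). For the second, let $g\in\cC$, and take the set $Q$ in (C2) to be convex. Fix $\eps>0$. By uniform continuity, there is $N>0$ such that, for all $p$ and $w$,
\begin{equation}\label{ends}
g(p,w,N)\ge\psi_Q(p)-\eps,\qquad g(p,w,-N)\le\chi_Q(p)+\eps .
\end{equation}
Let $T_N=\cP\times W\times[-N,N]$. For $z=(p,w,t)\in T_N$, choose $x_z\in Q$ with $p\cdot x_z=g(z)$. This is possible because $\chi_Q\le g\le\psi_Q$ and $Q$ is convex. Define a continuous transfer and an act by
\[
m(z)=\int_0^tg(p,w,r)\,dr-t\,g(z),\qquad
f_{n,z}(s)=x_z(s)\,u+\Big(n\frac{p(s)}{|p|}+m(z)\Big)w,
\]
where $|p|$ is the Euclidean norm. Let $Y_n$ be a finite $n^{-2}$-net in $T_N$, and let $A_n=\{f_{n,z}:z\in Y_n\}$.

Suppose that type $z$, with utility $w+tu$, picks the act indexed by $z'=(p',w',t')$. The principal gets $p\cdot x_{z'}$, and she gets
\[
n\,\Sigma(z,z')+t\,p\cdot x_{z'}+(w\cdot w')\,m(z'),\qquad\text{where }\Sigma(z,z')=(w\cdot w')\frac{p\cdot p'}{|p'|}.
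\]
The score $\Sigma$ is Lipschitz. It satisfies $\Sigma(z,z')\le|p|$, with equality exactly when $(p',w')=(p,w)$.

We claim that $\phi_{A_n}\to g$ uniformly on $T_N$. If not, then along a subsequence there are types $z_n=(p_n,w_n,t_n)\to z=(p,w,t)$ with $|\phi_{A_n}(z_n)-g(z_n)|$ bounded away from zero. Let $z'_n\in Y_n$ index the choice of $z_n$, and pass to a subsequence with $z'_n\to z'$. By picking an index within $n^{-2}$ of $z_n$, the agent could have obtained $n|p_n|+t\,g(z)+m(z)+o(1)$. Hence
\begin{equation}\label{ic}
0\le n\big(|p_n|-\Sigma(z_n,z'_n)\big)\le t_n\,p_n\cdot x_{z'_n}+(w_n\cdot w'_n)\,m(z'_n)-t\,g(z)-m(z)+o(1).
\end{equation}
The right side is bounded. So $\Sigma(z,z')=|p|$, that is, $z'=(p,w,t')$. It follows that
\[
\phi_{A_n}(z_n)=p_n\cdot x_{z'_n}=g(z'_n)+(p_n-p'_n)\cdot x_{z'_n}\to g(z').
\]
Taking limits in \eqref{ic} now gives
\[
0\le t\,g(z')+m(z')-t\,g(z)-m(z)=\int_t^{t'}\big[g(p,w,r)-g(p,w,t')\big]\,dr .
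\]
Since $g(p,w,\cdot)$ is continuous and nondecreasing, the last integral is negative unless $g(z')=g(z)$. Thus $\phi_{A_n}(z_n)\to g(z)$, a contradiction.

Take $n$ such that $|\phi_{A_n}-g|\le\eps$ on $T_N$. Both functions satisfy (C1) and lie between $\chi_Q$ and $\psi_Q$. By \eqref{ends}, both lie in $[\psi_Q-2\eps,\psi_Q]$ when $t>N$ or $v=u$, and in $[\chi_Q,\chi_Q+2\eps]$ when $t<-N$ or $v=-u$. So $|\phi_{A_n}-g|\le2\eps$ on $T$. \qed

\medskip
Theorem \ref{impl} and monotone convergence imply that
\begin{equation}\label{cone}
\pi'\trianglerighteq\pi\iff\int g\,d(\pi'-\pi)\ge0\ \text{ for all }g\in\cC .
\end{equation}

\paragraph*{Proof of Theorem \ref{black}:}
We prove (ii) first. The sublinear functions $h$ on $\R^S$ are the support functions of non-empty compact sets $Q$, and then $h(p)=\psi_Q(p)$ and $h(-p)=-\chi_Q(p)$. So \eqref{signed} says that, for every $Q$,
\[
\Theta(Q):=\int\psi_Q\,d\eta'_++\int\chi_Q\,d(\eta'_\circ+\eta'_-)-\int\psi_Q\,d(\eta_++\eta_\circ)-\int\chi_Q\,d\eta_-\ \ge0 .
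\]

\emph{[Sufficiency]:} Given $A$, let $Q$ be its set of utility acts. Since $\phi_A$ satisfies (C1), we have $\int\phi_A\,d(\rho'-\rho)\ge0$. Also $\chi_Q\le\phi_A\le\psi_Q$, with equality at $-u$ and $u$ respectively. Hence $\int\phi_A\,d(\eta'-\eta)\ge\Theta(Q)\ge0$.

\emph{[Necessity]:} We use Theorem 11 of \citet{St65} in the following form. Let $\nu,\nu'$ be probability measures on a compact metric space and $R$ a closed relation on it. The largest mass that a coupling of $\nu$ and $\nu'$ can give to $R$ is attained, and it equals $1-\sup_C[\nu(C)-\nu'(R(C))]$. Here $C$ ranges over closed sets, and $R(C)=\{z':(z,z')\in R\text{ for some }z\in C\}$.

Let $\mu,\mu'$ be the restrictions of $\pi,\pi'$ to $T^\circ$. Complete each to a probability measure by putting the missing mass on an added isolated point that is related to nothing. Restricting an optimal coupling to $R$ gives a measure $\gamma$ with marginals $\rho\le\mu$ and $\rho'\le\mu'$ such that
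\begin{equation}\label{cut}
(\mu-\rho)(T)=\sup_{C\subset T\text{ closed}}\big[\mu(C)-\mu'(R(C))\big].
\end{equation}
Thus $\rho'$ debiases $\rho$. Put $\eta=\pi-\rho$ and $\eta'=\pi'-\rho'$.

By inner regularity, it suffices in \eqref{cut} to use compact sets $C\subset T^\circ$. For such a set, $O=R(C)\cap T^\circ$ is closed in $\cP\times W\times\R$, bounded below in $t$, and stable under increases in $t$. Using the Euclidean distance in these coordinates, let
\[
k^n(z)=\max\big\{0,\ 1-n\operatorname{dist}(z,O\cup\{t\ge n\})\big\}.
\]
Each $k^n$ extends to a ramp, and $k^n\to\mathbf 1_O$ pointwise on $T^\circ$. So for each $\eps>0$ there is a ramp $k$ with $\int k\,d(\mu-\mu')\ge(\mu-\rho)(T)-\eps$. Rearranging gives
\begin{equation}\label{slack}
\int(1-k)\,d(\mu-\rho)+\int k\,d(\mu'-\rho')+\int[k(z')-k(z)]\,d\gamma(z,z')\le\eps,
\end{equation}
where all three integrands are non-negative.

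Fix $Q$, and let $\omega=\psi_Q-\chi_Q$ and $g=\chi_Q+\omega k\in\cC$. Types matched by $\gamma$ have the same belief. Hence \eqref{cone} and \eqref{slack} give
\begin{align*}
0\le\int g\,d(\pi'-\pi)
&=\Theta(Q)+\int\omega(1-k)\,d(\mu-\rho)+\int\omega k\,d(\mu'-\rho')\\
&\qquad+\int\omega\,[k(z')-k(z)]\,d\gamma\\
&\le\Theta(Q)+\eps\max\omega .
\end{align*}
Since $\eps$ and $Q$ are arbitrary, \eqref{signed} holds.

For (i), suppose that $\pi'\trianglerighteq\pi$ and use the decomposition just constructed, in which $\eta_-=0$. Test \eqref{signed} with $h(y)=\max\{0,-\sum_sy_s\}$, which is $0$ on $\cP$ and $1$ on $-\cP$. This gives $\eta'_\circ=\eta'_-=0$. So $\rho'$ is the biased part of $\pi'$, and \eqref{signed} reads $\eta'_\cP\succeq_B\eta_\cP$. Because $\rho_\cP=\rho'_\cP$, this is equivalent to $\pi'_\cP\succeq_B\pi_\cP$. Conversely, under the conditions in (i), let $\rho'$ be the biased part of $\pi'$. The same equivalence gives \eqref{signed}, and (ii) applies. \qed

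\paragraph*{Proof of Theorem \ref{rep}:}
\emph{[Necessity]:} In both models $U(A)=I(\phi_A)$, where $I$ is the convex admissible functional obtained by putting a general bounded upper semicontinuous function in place of $\phi_A$. Since $\phi_A$ is affine in $A$, Axioms 1--5 follow. By Lemma \ref{mono}, $U(A)=\inf_\eps I(g_{A,\eps})$. By Lemma \ref{smooth}(c), this is an infimum of continuous functions of $A$, which gives Axiom 6. In the sequential model $U(A^p)=V_A(p)$, which gives Axiom 7.

\emph{[Sufficiency in (i)]:} If $\{f\}\sim\{f'\}$, two applications of Axiom 4 give $\{f\}\alpha\{f''\}\sim\{f'\}\alpha\{f''\}$ for every $f''$. By the mixture space theorem of \citet{HM53}, singletons are ranked by a linear function $\sum_s\ell_s\cdot f(s)$. Let $u=\sum_s\ell_s$. If $u=0$, Axiom 5 would make all menus indifferent, so we can normalize $|u|=1$. By Axiom 5, $u\cdot a\ge0$ implies $\ell_s\cdot a\ge0$ for each $s$. Hence $\ell_s=p_0(s)u$ for some $p_0\in\cP$. Axiom 5 now says that $\phi_A\ge\phi_B$ implies $A\succsim B$.

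Each menu is ranked between $\{-Lu\}$ and $\{Lu\}$ for large $L$. By Axiom 2, there is a unique number $U(A)$ with $A\sim\{U(A)u\}$, and $U$ represents $\succsim$. Since $A+\{f\}$ is the equal mixture of $2A$ and $\{2f\}$, Axiom 3 gives $U(A+\{f\})=U(A)+u\cdot f^{p_0}$. By Axiom 4, $U$ is convex. So $I(\phi_A)=U(A)$ is a well-defined convex admissible functional. It extends to the uniform closure of its domain, which contains $\cC$ by Theorem \ref{impl}. Lemma \ref{dual}(a) yields a cost function $c$ such that \eqref{var} holds on $\cC$.

By Lemma \ref{smooth}, $U(A)\le I(g_{A,\eps})\le U(A_\eps)$. By Axiom 6, $\limsup_{\eps\downarrow0}U(A_\eps)\le U(A)$. Thus $I(g_{A,\eps})\to U(A)$, and Lemma \ref{mono} gives \eqref{del}.

\emph{[Sufficiency in (ii)]:} Take $I$ and $c$ as above, and define the cost function $c_\cV(\lambda)=\min\{c(\pi):\pi_\cV=\lambda\}$. Applying \eqref{del} to $A^p$ gives $U(A^p)=J\phi_A(p)$. By Lemma \ref{neutral}, condition \eqref{reg} holds.

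Let $\beta=\sup(J\phi_A-J\phi_B)$. Axiom 7 gives $B+\{\beta u\}\succsim A$, that is, $U(A)-U(B)\le\beta$. By Theorem \ref{impl}, this inequality passes to $\cC$:
\[
I(g)-I(g')\le\sup(Jg-Jg')\quad\text{for all }g,g'\in\cC .
\]
Therefore $H(Jg)=I(g)$ defines an admissible functional $H$ on $J\cC$. By Lemma \ref{range}, $\cD^\circ\subset J\cC\subset\cD$. So $H$ extends to an admissible functional on $\cD$.

We show that $H$ is convex. Take $\xi_0,\xi_1\in\cD^\circ$, and put $\zeta=\xi_1-\xi_0$ and $\xi_\alpha=\xi_0+\alpha\zeta$. Fix $\alpha\in[0,1]$, and let $g$ be the function that Lemma \ref{range} provides for $\xi_\alpha\in\cD^\circ$. For small $|r|$, we have $g+r\zeta\in\cC$ and $J(g+r\zeta)=\xi_{\alpha+r}$. Hence
\[
H(\xi_{\alpha+r})=I(g+r\zeta),
\]
which is convex in $r$. So $\alpha\mapsto H(\xi_\alpha)$ is convex near each point of $[0,1]$, and therefore on $[0,1]$. By density and continuity, $H$ is convex on $\cD$.

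Lemma \ref{dual}(a) now yields a cost function $c_\cP$ such that
\[
I(g_{A,\eps})=H(Jg_{A,\eps})=\max_{\tau\in\Delta_0(\cP)}\Big[\int Jg_{A,\eps}\,d\tau-c_\cP(\tau)\Big].
\]
Letting $\eps\downarrow0$ and using Lemma \ref{mono} gives \eqref{seq}. \qed

\paragraph*{Proof of Theorem \ref{joint}:}
Define $I$ by \eqref{var}. We have
\[
c^*(\pi)=\sup_{g\in\cC}\Big[\int g\,d\pi-I(g)\Big].
\]
Here ``$\ge$'' follows from the uniform approximation in Theorem \ref{impl}, and ``$\le$'' from $g_{A,\eps}\ge\phi_A$ and $I(g_{A,\eps})\to U(A)$. Since $\cC$ is a cone, \eqref{cone} shows that $\sup_{g\in\cC}\int g\,d(\pi-\pi')$ is $0$ if $\pi'\trianglerighteq\pi$ and $\infty$ otherwise. Lemma \ref{dual}(b) gives the formula.

By the display, $c^*$ is convex and lower semicontinuous. As $0\le c^*\le c$, it is a cost function. It represents $\succsim$: using it in \eqref{del} gives at least $U(A)$ because $c^*\le c$, and at most $U(A)$ by its definition. Thus $U$ and $c^*$ determine each other, which proves the second claim. Finally, $c^*$ is increasing in $\trianglerighteq$, and any increasing cost equals its own envelope. \qed

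\paragraph*{Proof of Theorem \ref{ident}:}
By Lemma \ref{neutral}, condition \eqref{reg} holds. The choice $\lambda=\delta_u$ shows that the supremum in \eqref{kappa} is at most $\kappa$, and singletons show that it is non-negative. If $0<\beta<\kappa$, Lemma \ref{range} gives $g\in\cC$ with $g(\cdot,u)-Jg=\beta$. Approximate $g$ uniformly by functions $\phi_A$ and take $K=A^p$ for any $p$. This shows that the supremum is at least $\beta$, and proves \eqref{kappa}.

For $\xi\in C(\cP)$, let $H(\xi)=\max_\sigma[\int\xi\,d\sigma-c_\cP(\sigma)]$. The two approximations in the previous proof give the first equality in
\[
c^*_\cP(\tau)=\sup_{g\in\cC}\Big[\int Jg\,d\tau-H(Jg)\Big]=\sup_{\xi\in\cD}\Big[\int\xi\,d\tau-H(\xi)\Big].
\]
The second holds because $J\cC$ is dense in $\cD$, by Lemma \ref{range}. Lemma \ref{dual}(b) then gives
\[
c^*_\cP(\tau)=\min_\sigma\Big[c_\cP(\sigma)+\sup_{\psi\text{ convex}}\int\psi\,d(\tau-\sigma)+\sup_{0\le e\le\kappa}\int e\,d(\sigma-\tau)\Big],
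\]
where $\psi$ and $e$ are continuous. The first supremum is $0$ if $\sigma\succeq_B\tau$ and $\infty$ otherwise. The second equals $\kappa\,\TV(\sigma,\tau)$, by regularity of the measures. This proves \eqref{formula}. As in the previous proof, $c^*_\cP$ is a cost function that represents $\succsim$. So, given $(u,p_0,c_\cV)$, the functions $U$ and $c^*_\cP$ determine each other, which proves the last claim. \qed

\paragraph*{Proof of Corollary \ref{unique}:}
By \eqref{formula}, a representing cost satisfies \eqref{kmono} if and only if it equals $c_\cP^*$, and $c^*_\cP$ is itself a representing cost. Condition \eqref{kmono} holds automatically if $\kappa=\infty$ or if $c_\cP$ is Blackwell monotone. \qed

\paragraph*{Proof of Proposition \ref{fixed}:}
By assumption, $\alpha=\int k_1\,d\lambda$ lies in $(0,1)$. Given a smooth $\xi$ on $\cP$, put
\[
\Lambda(p)=C|p|^2+M,\qquad\psi=\frac{\xi+\Lambda}{\alpha},\qquad\chi=-\frac{\Lambda}{1-\alpha}.
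\]
Choose $C>0$ so that $\psi$ is convex, and then $M$ so large that \eqref{tangent} applies. Then $g=\chi+(\psi-\chi)k_1\in\cC$ and $Jg=\alpha\psi+(1-\alpha)\chi=\xi$. So $J\cC$ is dense in $C(\cP)$. The argument for \eqref{formula}, with $C(\cP)$ in place of $\cD$, gives $c^*_\cP=c_\cP$.

If the principal chooses freely from $\Gamma$, it follows that $\tau\notin\Gamma$ exactly when $\int U(A^p)\,\tau(dp)>U(A)$ for some menu $A$. Both sides are positively homogeneous in $A$, so $A$ can be taken to be a lottery menu. \qed

\paragraph*{Proof of Proposition \ref{counter}:}
Identify $\cP$ with $[0,1]$. Let $p_0=1/2$, $p_1=1/4$, $p_2=3/4$ and $\eps=1/100$. For a menu $A$ with set of utility acts $Q$, let
\[
V_A=\max\{\chi_Q,\psi_Q-1\},\qquad n_i=V_A(p_i),\qquad m_i=\tfrac12\big[V_A(p_i-\eps)+V_A(p_i+\eps)\big],
\]
and define
\[
2U(A)=\max\Big\{m_1+m_2,\ n_1+\min\{m_2,n_2\}-\tfrac1{10}\Big\}.
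\]
Then $U$ is continuous in $A$ and monotone in $V_A$. Also $U(A^p)=V_A(p)$ and $U(A+\{f\})=U(A)+u\cdot f^{p_0}$. So Axioms 1--3 and 5--7 hold. For Axiom 4, we show that $U$ is convex.

Suppose that $n_i>m_i$ for both $i$. Since $\psi_Q-1$ is a convex minorant of $V_A$, we must have $n_i=\chi_Q(p_i)>\psi_Q(p_i)-1$. The affine functions in $Q$ thus differ by less than $1$ at both $p_1$ and $p_2$, so their slopes differ by at most $4$. Hence
\[
n_1-m_1\le\chi_Q(p_1)-\tfrac12\big[\chi_Q(p_1-\eps)+\chi_Q(p_1+\eps)\big]\le2\eps .
\]
It follows that $n_2\le m_2$ wherever $n_1-m_1>2\eps$, and there $2U=\max\{m_1+m_2,\ n_1+n_2-1/10\}$. Wherever $n_1-m_1<1/10$, we have $2U=m_1+m_2$. Both expressions are convex in $A$. Along any segment of menus, the two regions are relatively open and cover the segment. So $U$ is convex.

Suppose that the relation had a sequential representation. Its utility function would be $U$ and its posterior values would be $V_A$. Take a menu $A$ whose set $Q$ is the sum of $\{\pm50(p-p_1)\}$ and the set of tangent lines of the two functions $\pm\delta(p^2+2)$, for small $\delta>0$. By \eqref{tangent},
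\[
\psi_Q(p)=-\chi_Q(p)=50|p-p_1|+\delta(p^2+2).
\]
Here $m_2-n_2=\delta\eps^2$, while $n_1-m_1\to1/2$ as $\delta\downarrow0$. So for small $\delta$,
\[
n_2<m_2\quad\text{and}\quad2U(A)=n_1+n_2-\tfrac1{10}>m_1+m_2 .
\]
Given a smooth $\zeta$, use the tangent lines of $\pm\delta(p^2+2)+r\zeta$ instead. For small $r$ of either sign, this changes $V_A$ by $r\zeta$ and changes $U(A)$ by $r[\zeta(p_1)+\zeta(p_2)]/2$. If $\tau$ is optimal at $A$, the latter change must be at least $r\int\zeta\,d\tau$. Therefore $\tau=\frac12\delta_{p_1}+\frac12\delta_{p_2}$, and $c_\cP(\tau)=1/20$.

Let $A'$ be obtained from $A$ by exchanging the states, which exchanges $(n_1,m_1)$ and $(n_2,m_2)$. In terms of the numbers for $A$,
\[
2U(A')=m_1+m_2<n_1+n_2-\tfrac1{10}=2\Big[\int V_{A'}\,d\tau-c_\cP(\tau)\Big].
\]
This contradicts \eqref{seq}. \qed

\end{document}
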